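# From Mixability to Exp-concavity: ∃ℝ-Completeness for Polygonal Losses on Three Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice, constant regret is possible when the loss is *mixable*. When the loss is *exp-concave*, a weighted average of the experts' predictions already achieves it. Van Erven gave conditions under which a mixable loss can be reparameterized to become exp-concave with the same constant. One might hope to improve these to conditions that are necessary and sufficient, and easy to check.

I show that, under standard complexity assumptions, this is impossible even for three outcomes. In my examples the predictions form a polygon, all of them are admissible, and the exponentiated loss is piecewise affine. For every compact set defined by finitely many non-strict rational polynomial inequalities, there is a 1-mixable loss of this kind whose 1-exp-concave parameterizations, up to affine maps, form a copy of that set. Deciding whether such a parameterization exists is complete for the existential theory of the reals. It is also NP-hard to distinguish the losses that have one from those that are not even convex in any parameterization.

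## 1 Losses and Parameterizations

Let $\ell(y,a)\ge 0$ be the loss of a prediction $a\in\mathcal A$ on an outcome $y\in\mathcal Y$. A prediction is *admissible* if no other prediction does at least as well on every outcome. The loss is *$\eta$-mixable* [9] if every distribution $\pi$ on $\mathcal A$ has a substitute $a_\pi\in\mathcal A$ with

$$e^{-\eta\ell(y,a_\pi)}\ge\int e^{-\eta\ell(y,a)}\pi(\mathrm da)\qquad\text{for all }y.\tag{1}$$

Its *mixability constant* is the supremum of such $\eta$.

**Parameterizations** A *parameterization* is a map $F$ from a convex subset $\Theta$ of a real vector space onto $\mathcal A$. It is *$\eta$-exp-concave* if $e^{-\eta\ell(y,F(\cdot))}$ is concave for all $y$, and *convex* if $\ell(y,F(\cdot))$ is convex for all $y$. For any $\eta>0$, the first property implies the second. As in [4], $F$ may be many-to-one. I assume neither continuity of $F$ nor a bound on the dimension of $\Theta$.

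For planar $\mathcal A$, a *link* is an injective map $\Phi\colon\mathcal A\to\mathbb R^2$ with convex image. I call it 1-exp-concave if the parameterization $\Phi^{-1}$ is.

**Polygonal losses** Take $\mathcal Y=\{1,2,3\}$, and let $\mathcal A\subset\mathbb R^2$ be a simple polygon, including its interior, with rational vertices. Let $\varphi=\max(\varphi_1,\dots,\varphi_N)$, where the $\varphi_i$ are distinct rational affine functions that are $L$-Lipschitz for some $L\le 1/10$. A *polygonal loss* is

$$\ell(y,a)=-\ln\frac{1+\kappa G_y(a)}{3},\qquad G_y=\lambda_y-\varphi,\qquad \lambda(a)=(a_1,\ a_2,\ -a_1-a_2),$$

where $\kappa>0$ is rational and $\kappa|G_y|\le 1/2$ on $\mathcal A$. For $\varphi=0$ this is log loss on a polygon of distributions. All rational numbers are given in binary.

A parameterization $F$ is 1-exp-concave exactly when the three functions $G_y\circ F$ are concave. Each $G_y$ is 2-Lipschitz on the plane. Moreover, $\max_y\lambda_y(a)\ge|a|/\sqrt5$ and $1/\sqrt5-1/10>1/3$, so

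$$|a-b|\le 3\max_y\big(G_y(a)-G_y(b)\big).\tag{2}$$

In particular, all predictions are admissible.

## 2 Results

Van Erven [4, Theorem 1] constructs an $\eta$-exp-concave parameterization of an $\eta$-mixable loss under two conditions. Condition 1 is admissibility of all predictions. Condition 2 concerns the set of mixtures of the vectors $e^{-\eta\ell(\cdot,a)}$: a mixture that is pushed as far as possible within this set, in the direction $\mathbb 1=(1,\dots,1)$, must arrive at one of those vectors. He leaves the general case open.

The closest later work I know is by Kamalaruban, Williamson and Zhang [5]. They give exp-concave links with the optimal constant for mixable strictly proper losses on two outcomes. For more outcomes they give a differential test for a *given* link, and an approximate construction. My subject is whether a suitable link exists at all.

Consider a system

$$A_i(x)B_i(x)\le C_i(x),\qquad i=1,\dots,m,\tag{3}$$

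where $A_i,B_i,C_i$ are rational affine functions of $x\in\mathbb R^n$. Assume that the inequalities $-1\le x_j\le1$ are among these, and write $Z$ for the solution set. Every compact set defined by finitely many non-strict rational polynomial inequalities is homeomorphic to such a $Z$. To see this, add a variable for each monomial, define it as a product of earlier variables by two inequalities, and rescale.

**Theorem 1.** *From a system (3) one can construct, in polynomial time, a polygon $\mathcal A$, a function $\varphi$, and piecewise affine maps $\Phi_x\colon\mathcal A\to\mathbb R^2$ that depend affinely and injectively on $x$. For every allowed $\kappa$, the resulting polygonal loss has the following properties.*

1. *Its mixability constant is exactly 1.*
2. *For every $x\in Z$, the map $\Phi_x$ is a 1-exp-concave link.*
3. *Every 1-exp-concave parameterization has the form $\Phi_x^{-1}\circ P$, with $P$ an affine map onto $\Phi_x(\mathcal A)$, for exactly one $x\in Z$.*

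Taking $Z$ empty gives a negative answer to the question in [4] whether the mixability constant can always be attained. The freedom to choose $Z$ also determines how hard it is to recognize the losses for which it can. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities.

**Theorem 2.** *For polygonal losses with mixability constant 1:*

1. *Deciding whether there is a 1-exp-concave parameterization is $\exists\mathbb R$-complete.*
2. *It is NP-hard to distinguish the losses with a 1-exp-concave link from those with no convex parameterization.*

So, unless $\mathrm{NP}=\exists\mathbb R$, Condition 2 cannot be replaced by a necessary and sufficient condition with short, efficiently checkable certificates. Settling for a worse constant does not help either. Define the best exp-concavity constant to be 0 if there is none. Unless $\mathrm P=\mathrm{NP}$, it cannot be approximated within any factor in polynomial time.

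Theorem 1 is a universality theorem in the spirit of Mnëv [7] and of Richter-Gebert and Ziegler [8]. From that tradition I borrow von Staudt's idea of expressing arithmetic by collinearity. I also use the device of shrinking all variables to a tiny range, as in [6]. Hardness results for recognizing convexity [2, 10] concern fixed coordinates in growing dimension. Here the predictions are planar, a proposed piecewise affine link is easy to check, and the difficulty lies in choosing the coordinates.

## 3 The Technical Lemma

The first step is to reduce arbitrary parameterizations to piecewise affine links. For the second part of Theorem 2, I need this in an approximate form.

**Approximate concavity** Call $F$ *$\epsilon$-concave* if there are concave functions $h_y$ on $\Theta$ with

$$G_y\circ F-\epsilon\le h_y\le G_y\circ F.$$

Thus 0-concave means 1-exp-concave.

I write $O(\epsilon)$ for a quantity of norm at most $2^{\mathrm{poly}}\epsilon$. Here poly is a fixed polynomial in the bit size of $(\mathcal A,\varphi)$, or, from Section 4 on, of the system (3). I also assume $\epsilon\le2^{-\mathrm{poly}}$ whenever it needs to be small. These bounds do not depend on $F$, $\Theta$ or $\kappa$. For Theorem 1 one may set $\epsilon=0$, and then all error terms vanish.

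**Cells** The *cells* are the sets $D_i=\{a\in\mathcal A:\varphi(a)=\varphi_i(a)\}$. Discard the $\varphi_i$ whose cells have empty interior, which does not change the loss.

**Lemma 3.** *Let $F$ be an $\epsilon$-concave parameterization of a polygonal loss. Then there are an affine map $P\colon\Theta\to\mathbb R^2$ and a continuous map $\Phi\colon\mathcal A\to\mathbb R^2$, affine on each cell and equal to the identity on $D_1$, such that*

$$P=\Phi\circ F+O(\epsilon).$$

*If $L\le1/(1000N)$, the linear parts of $\Phi$ are within $1/100$ of the identity in operator norm. If $\epsilon=0$, then $\Phi$ is a 1-exp-concave link and $F=\Phi^{-1}\circ P$.*

*Proof.* **One affine map per cell.** Put $G^i_y=\lambda_y-\varphi_i$, and note that (2) also holds for $G^i$. Since $L\le1/10$, there are positive weights $p_y$, summing to one, for which $\sum_y p_yG^i_y$ is a constant $\alpha$. The map $G^i$ is an affine bijection from $\mathbb R^2$ to the plane $\{z:\sum_y p_yz_y=\alpha\}$. Also $\sum_y p_yh_y\le\alpha$, because $\varphi\ge\varphi_i$.

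The sandwich theorem says that if a real concave function on a convex set lies below a real convex function, then an affine function lies between them. (In finite dimension this is separation, and the general case follows by Tychonoff's theorem.) Apply it to $p_1h_1\le\alpha-p_2h_2-p_3h_3$ to replace $h_1$ by an affine majorant that preserves this inequality. Do the same for $h_2$, and then raise $h_3$ to obtain equality. The three affine majorants take values in the plane above, so they equal $G^i_y\circ P_i$ for an affine map $P_i\colon\Theta\to\mathbb R^2$. Hence

$$G^i_y(P_i\theta)\ge G_y(F\theta)-\epsilon\qquad\text{for all }y,\theta,\tag{4}$$

and (2) for $G^i$ gives

$$|P_i\theta-F\theta|\le3(\varphi-\varphi_i)(F\theta)+3\epsilon.\tag{5}$$

**Neighbouring cells.** Call $D_i$ and $D_j$ neighbours if their union contains a disc centred on the line where $d=\varphi_i-\varphi_j$ vanishes. Let $c$ be the centre and $\rho$ the radius. We may take $\rho\ge2^{-\mathrm{poly}}$. I claim that

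$$P_j=P_i+w\,d(P_i)+O(\epsilon)\qquad\text{for some }w\in\mathbb R^2\text{ with }|w|\le4.\tag{6}$$

Let $a^+\in D_i$ and $a^-\in D_j$ be the points at distance $\rho/10$ from $c$ along the normal to the line, and choose $\theta^\pm$ with $F\theta^\pm=a^\pm$. Set $w=(P_j\theta^+-a^+)/d(a^+)$. By (5) we have $|w|\le4$, and the affine map $E=P_j-P_i-w\,d(P_i)$ satisfies $E(\theta^+)=O(\epsilon)$.

Now take any $\theta\in\Theta$. Put $\sigma=\rho/(100\operatorname{diam}\mathcal A)$ and

$$\theta_t=\sigma\theta+(1-\sigma)\big((1-t)\theta^++t\theta^-\big),\qquad 0\le t\le1.$$

For any convex combination and any $a\in\mathcal A$, $\epsilon$-concavity and (2) give

$$\Big|F\Big(\sum_l t_l\theta^l\Big)-a\Big|\le6\sum_l t_l|F\theta^l-a|+3\epsilon.$$

For $\epsilon\le\rho/100$ it follows that $F\theta_t$ stays in the disc. It also follows that $F\theta_0$ and $F\theta_1$ are within $0.09\rho$ of $a^+$ and $a^-$, so they lie in $D_i$ and $D_j$ respectively. By (5),

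$$\begin{aligned}|P_j\theta_t-P_i\theta_t|&\le\phantom{-}3d(P_i\theta_t)+8\epsilon&&\text{if }F\theta_t\in D_i,\\ |P_j\theta_t-P_i\theta_t|&\le-3d(P_j\theta_t)+8\epsilon&&\text{if }F\theta_t\in D_j.\end{aligned}$$

The two inequalities define nonempty closed sets of $t$ that cover $[0,1]$, so some $t$ satisfies both. Adding them and using that $d$ is $1/5$-Lipschitz gives $P_j\theta_t-P_i\theta_t=O(\epsilon)$. The same inequalities then give $d(P_i\theta_t)=O(\epsilon)$. Hence $E(\theta_t)=O(\epsilon)$, and so

$$\sigma E(\theta)+(1-\sigma)tE(\theta^-)=O(\epsilon).$$

The choice $\theta=\theta^-$ shows that $E(\theta^-)=O(\epsilon)$. Therefore $E(\theta)=O(\epsilon)$ for every $\theta$, which is (6).

**Gluing.** The interior of $\mathcal A$ stays connected after removing finitely many points, so every cell is joined to $D_1$ by a chain of neighbours. The linear part of each map $\mathrm{id}+w\,d$ is within $8L<1$ of the identity. Composing (6) along chains gives invertible affine maps $M_i$, with $M_1=\mathrm{id}$, such that

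$$P:=P_1=M_i\circ P_i+O(\epsilon).$$

Their linear parts are within $(1+8L)^N-1$ of the identity. This is less than $0.009$ if $L\le1/(1000N)$.

By (5), $P\theta=M_i(F\theta)+O(\epsilon)$ whenever $F\theta\in D_i$. Since $F$ is onto, $M_i-M_j=O(\epsilon)$ on $D_i\cap D_j$. This intersection lies in a line, so exact agreement on it amounts to agreement at its extreme points. Together with $M_1=\mathrm{id}$, these requirements form a rational linear system of polynomial size in the coefficients of the $M_i$. The system is consistent, because the identity maps solve it. By Cramer's rule it has an exact solution within $O(\epsilon)$ of our approximate one. That solution defines $\Phi$.

Finally, let $\epsilon=0$. Suppose that $P\theta=P\theta'$ and $F\theta\in D_i$. Then $P_i\theta'=P_i\theta=F\theta$, so (4) gives $G_y(F\theta)\ge G_y(F\theta')$ for all $y$, and (2) gives $F\theta=F\theta'$. Thus $\Phi$ is injective. Its image $P(\Theta)$ is convex, and $G_y\circ\Phi^{-1}$ is concave because $G_y\circ\Phi^{-1}\circ P$ is. ∎

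## 4 Construction of the Loss and Proof

The set $\mathcal A$ will be a convex polygon with one small dent, which every link has to repair. The function $\varphi$ will restrict how the vertices can move, in such a way that a repair requires a solution of (3).

For three points, write $[a,b,c]=\det(b-a,c-b)$, which is positive for a left turn. Let $e_1,e_2$ be the standard basis.

**The polygon** Let $K$ be the sum of the segments $[-t,t]$ for

$$t=(1,0),\ (1,1),\ \dots,\ (1,2m+1),\ (0,1).$$

This convex polygon contains $[-1,1]^2$. Traversed counterclockwise, each side runs from $b-t$ to $b+t$. Here $b$ is an integer point, and $t$ runs through the list above followed by its negatives.

The sides with $t_1=e_1$, $t_2=e_2$ and $t_3=-e_1-e_2$ are the *frame sides*. The side with $t=(1,2i)$ is the $i$-th *test side*. No two of these sides share a corner.

Mark all corners of $K$ and the midpoints of the frame and test sides. Strictly inside the first half of frame side $s$, mark points $v_{s0},\dots,v_{sn}$, and for $s=1$ one more point $v_*$. Space these extra points equally.

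For a number $\delta\in(0,1/2]$ to be chosen below, put $\hat v_*=(1-\delta)v_*$, and put $\hat v=v$ for all other marked points. Let $\mathcal A$ be the polygon with vertices $\hat v$. Then $K/2\subseteq\mathcal A\subseteq K$.

**Labels** Regard $A_i,B_i,C_i$ as linear functions of $\xi=(\xi_0,\dots,\xi_n)$, with $\xi_0$ multiplying the constant term. Label each marked point $v$ by a linear map $W_v\colon\mathbb R^{n+1}\to\mathbb R^2$ as follows.

| Marked point $v$ | $W_v(\xi)$ |
|---|---|
| $v_{sj}$ | $\xi_jt_s$ |
| $v_*$ | $\xi_0v_*$ |
| corner $b-t$ of test side $i$ | $-A_i(\xi)e_2$ |
| corner $b+t$ of test side $i$ | $B_i(\xi)t+\big(A_i(\xi)+\delta C_i(\xi)\big)e_2$ |
| any other | $0$ |

For $x\in\mathbb R^n$, consider moving each vertex $\hat v$ to

$$v(x)=\hat v+\delta W_v(1,x).$$

This repairs the dent, and it puts all vertices of each frame side on the line through that side. The three vertices of test side $i$ make the turn

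$$\det\big(t+\delta A_ie_2,\ (1+\delta B_i)t+(\delta A_i+\delta^2C_i)e_2\big)=\delta^2\big(C_i(x)-A_i(x)B_i(x)\big).\tag{7}$$

**Interpolation** Any assignment of numbers to the vertices $\hat v$ extends to a function on the plane that is linear on each cone spanned by two consecutive vertices. Let $f_1,\dots,f_r$, with $r=2(n+1)$, be the extensions of the matrix entries of the labels. When convenient I index them, and the objects derived from them, by their position $sj$, with $s\in\{1,2\}$ and $0\le j\le n$. Put $f_0=0$.

Let $\chi$ be the extension of the indicator of $\hat v_*$, and let $\nu_0$ be the norm with unit ball $K$. Then

$$\mathcal A=\{\nu\le1\}\qquad\text{for}\qquad\nu=\nu_0+\delta\chi.$$

Call the rays through the points $\pm v$, for $v$ marked, the *spokes*. Define

$$\gamma(a)=\sum_{v\text{ marked}}|\det(v,a)|.$$

Since $K$ contains the unit disc, $\gamma(a)\ge|a|$, and the normal derivative of $\gamma$ increases by at least 2 across each spoke. Consequently,

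$$\gamma+f\text{ is convex whenever }f\text{ is 1-Lipschitz and linear between consecutive spokes.}\tag{8}$$

Choose an integer $\Lambda$ that bounds $|a|$ on $K$ and bounds the Lipschitz constants of $\gamma$, $\chi$ and all $f_k$, uniformly over $\delta\in(0,1/2]$. Such a bound can be computed in polynomial time.

**The function $\varphi$** Put $q=r+1$ and $\mu=1/(4q\Lambda)$. For $k=0,\dots,r$, define

$$\gamma_k=\gamma+\mu f_k,\qquad\psi_k=\max\Big(0,\ \gamma_k-\frac{k+1}{4q}\Big),\qquad Q_k=\{\psi_k=0\}.$$

The $\psi_k$ are convex by (8), and they are $2\Lambda$-Lipschitz. We have $|\gamma_k-\gamma|\le\gamma/(4q)$ and $(4q+1)(k+1)<(4q-1)(k+2)$. So each polygon $Q_k$ lies in the interior of the next. The last one lies in the disc of radius $1/3$, and hence in the interior of $\mathcal A$.

The spokes cut the rings between $\partial Q_0,\dots,\partial Q_r,\partial\mathcal A$ into quadrilaterals. These and $Q_0$ are the *tiles*. Every $\psi_k$ is affine on every tile, and the number $N_0$ of tiles does not depend on $\delta$. Set

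$$\varphi=\beta\sum_{k=0}^r\psi_k,\qquad\beta=\frac1{2000N_0q\Lambda}.$$

This convex function has $N\le N_0$ affine pieces and Lipschitz constant $L\le1/(1000N)$. Number the pieces so that $D_1=Q_0$.

It remains to fix $\delta$. Take a rational $\delta\le\beta\mu^2$ so small that:

- the orthogonal projection of $\hat v_*$ onto its side lies strictly between the neighbouring marked points;
- for all $x\in[-1,1]^n$, the points $v(x)$ make a strict left turn at every corner of $K$.

Both properties hold strictly at $\delta=0$, and the points move by at most $2^{\mathrm{poly}}\delta$. So $\delta=2^{-\mathrm{poly}}$ will do, and the whole construction takes polynomial time.

**Mixability** Let $\pi$ be a distribution on $\mathcal A$ with mean $\bar a$. Write

$$J_k=\int\psi_k\,\mathrm d\pi-\psi_k(\bar a)\ge0,\qquad J=\sum_kJ_k.$$

Then $\int G_y\,\mathrm d\pi=G_y(\bar a)-\beta J$. As $G_y$ is 2-Lipschitz,

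$$|b-\bar a|\le\beta J/2\quad\Longrightarrow\quad G_y(b)\ge\int G_y\,\mathrm d\pi\quad\text{for all }y.\tag{9}$$

If $\bar a\in\mathcal A$, we may therefore take $a_\pi=\bar a$. Otherwise take $a_\pi=\bar a/\nu(\bar a)\in\mathcal A$. In that case the inequality $\psi_0\ge\gamma-1/(4q)$ is an equality at $\bar a$, so $\int\gamma\,\mathrm d\pi-\gamma(\bar a)\le J_0$. By (8), $\nu+\delta\Lambda\gamma$ is convex, and Jensen's inequality gives $\nu(\bar a)\le1+\delta\Lambda J$. Hence

$$|a_\pi-\bar a|=|a_\pi|\big(\nu(\bar a)-1\big)\le\delta\Lambda^2J\le\beta J/2.$$

By (9), the loss is 1-mixable.

To see that the constant is no larger, note that $\sum_ye^{-\ell(y,a)}=1-\kappa\varphi(a)\le1$, with equality on $Q_0$. Let $\pi$ be uniform on two distinct points of $Q_0$. For $\eta>1$, (1) and the strict power mean inequality would force $\sum_ye^{-\ell(y,a_\pi)}>1$. This proves part 1 of Theorem 1.

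**Solutions give links** With $x_0=1$, define

$$\Phi_x=\mathrm{id}+\frac\delta\mu\sum_{s=1}^2\sum_{j=0}^nx_j(\psi_{sj}-\psi_0)\,e_s.\tag{10}$$

The $\psi_k$ have strictly nested zero sets, so they are linearly independent on $\mathcal A$, and $x\mapsto\Phi_x$ is injective.

Let $x\in Z$. Then $\Phi_x=\mathrm{id}+\sum_ku_k\psi_k$ with $|u_k|\le r\delta/\mu\le\beta/4$, so $\Phi_x-\mathrm{id}$ is $1/2$-Lipschitz. Thus $\Phi_x$ is an orientation-preserving homeomorphism of the plane with a 2-Lipschitz inverse.

Outside $Q_r$, the difference $\psi_{sj}-\psi_0$ equals $\mu f_{sj}$ plus a constant. Up to a translation, $\Phi_x(\mathcal A)$ is therefore the simple polygon with vertices $v(x)$. Its turns are positive at the corners of $K$, zero within the frame sides, and nonnegative within the test sides by (7). So it is convex.

For a distribution $\pi$ on $\mathcal A$, let $b=\Phi_x^{-1}(\int\Phi_x\,\mathrm d\pi)$. Then

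$$|b-\bar a|\le2\,|\Phi_x(b)-\Phi_x(\bar a)|=2\Big|\sum_ku_kJ_k\Big|\le\beta J/2.$$

Now (9) says that each $G_y\circ\Phi_x^{-1}$ is concave. This proves part 2.

**Links give solutions** The converse rests on the following lemma.

**Lemma 4.** *Let $\Phi\colon\mathcal A\to\mathbb R^2$ be continuous, affine on each cell, and the identity on $Q_0$, with linear parts within $1/100$ of the identity. Suppose that every segment with endpoints in $\Phi(\mathcal A)$ stays within $O(\epsilon)$ of $\Phi(\mathcal A)$. Then some $x\in\mathbb R^n$ violates each inequality in (3) by at most $O(\epsilon)$. If $\epsilon=0$, then $x\in Z$ and $\Phi=\Phi_x$.*

*Proof.* **The form of $\Phi$.** Suppose that a continuous real function is affine on every tile and vanishes on $Q_k$. On each tile of the next ring, both this function and $\psi_k$ vanish along the inner edge, so the function is a multiple of $\psi_k$ there. Adjacent tiles share a piece of a spoke on which $\psi_k$ is not identically zero, so all these multiples agree. After subtracting that multiple of $\psi_k$, the function vanishes on the ring as well. Applying this repeatedly to the coordinates of $\Phi-\mathrm{id}$ gives

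$$\Phi=\mathrm{id}+\sum_{k=0}^ru_k\psi_k,\qquad u_k\in\mathbb R^2.$$

Extend $\Phi$ to the plane by this formula. No new affine pieces appear, so $\Phi-\mathrm{id}$ is $1/100$-Lipschitz. Put $u=\sum_ku_k$ and $w_{sj}=\mu u_{sj}$. After translating the image, which affects none of the turns below, we have

$$\Phi(\hat v)=\hat v+\gamma(\hat v)\,u+\sum_{s,j}f_{sj}(\hat v)\,w_{sj}.\tag{11}$$

**No right turns.** I claim that any three vertices $a,b,c$ of $\mathcal A$ that come from one side of $K$, taken in counterclockwise order, satisfy

$$[\Phi a,\Phi b,\Phi c]\ge-O(\epsilon).\tag{12}$$

Let the side lie on the line $\langle\omega,\cdot\rangle=\varrho$, with $\omega$ its outward unit normal, and put $H=\langle\omega,\cdot\rangle-\varrho+\varrho\delta\chi$. Then $H\le\varrho(\nu-1)\le0$ on $\mathcal A$, and $H$ vanishes at $a,b,c$. The function $H-\langle\omega,\cdot\rangle$ has Lipschitz constant at most $\delta\Lambda^2\le1/100$. It follows that $H\circ\Phi^{-1}-\langle\omega,\cdot\rangle$ is $1/2$-Lipschitz.

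It also follows that the normal components of $b-a$ and $c-b$ are at most $1/100$ of their lengths. Their components along the side are positive by the choice of $\delta$, and therefore stay positive after applying $\Phi$. So the segment from $\Phi a$ to $\Phi c$ contains a point $z=\Phi b+\tau\omega$. The left side of (12) equals $-\tau$ times the component of $\Phi c-\Phi a$ along the side. If $\tau>0$, then

$$\tau/2\le H(\Phi^{-1}z)\le O(\epsilon),$$

because $z$ is within $O(\epsilon)$ of $\Phi(\mathcal A)$. This proves (12).

**The frame sides.** Apply (12) to the corners and the midpoint $b$ of frame side $s$. Their labels are zero, so (11) gives

$$\big(\gamma(b-t_s)+\gamma(b+t_s)-2\gamma(b)\big)\det(t_s,u)\ge-O(\epsilon).$$

The term $v=b$ in the definition of $\gamma$ shows that the first factor is at least $2|\det(b,t_s)|\ge2$. Since $t_1+t_2+t_3=0$, all three determinants are $O(\epsilon)$, and hence $u=O(\epsilon)$. In particular, $\Phi$ moves these corners and midpoints by only $O(\epsilon)$.

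Let $\hat v$ be any other vertex from frame side $s$. For every point $z$,

$$[z,\ b,\ b+t_s]=\det(t_s,z-b)=-[b-t_s,\ z,\ b].$$

As $\Phi(\mathcal A)$ has diameter at most $3\Lambda$, moving a vertex by $O(\epsilon)$ changes a turn by $O(\epsilon)$. Two applications of (12) therefore give

$$\det(t_s,\Phi\hat v-b)=O(\epsilon).\tag{13}$$

By (11), the vertices $v_{1j}$, $v_{2j}$ and $v_{3j}$ are displaced by $w_{1j}$, $w_{2j}$ and $-w_{1j}-w_{2j}$, up to $O(\epsilon)$. By (13), these displacements are parallel to $e_1$, $e_2$ and $e_1+e_2$, up to $O(\epsilon)$. So there are real numbers $x_0,\dots,x_n$ with

$$w_{sj}=\delta x_je_s+O(\epsilon).$$

At the dent this gives $\Phi\hat v_*=(1-\delta+\delta x_0)v_*+O(\epsilon)$, and (13) forces $x_0=1+O(\epsilon)$.

**The test sides.** For $x=(x_1,\dots,x_n)$, equation (11) now reads $\Phi\hat v=v(x)+O(\epsilon)$ at every vertex. Combining (7) and (12),

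$$C_i(x)-A_i(x)B_i(x)\ge-O(\epsilon)\qquad\text{for all }i.$$

If $\epsilon=0$, then $x\in Z$, $u_{sj}=\delta x_je_s/\mu$ and $\sum_ku_k=0$. So the original, untranslated map is (10). ∎

Lemma 4 applies to the map $\Phi$ from Lemma 3, because $\Phi(\mathcal A)$ is within Hausdorff distance $O(\epsilon)$ of the convex set $P(\Theta)$. For $\epsilon=0$ we obtain $F=\Phi_x^{-1}\circ P$ with $x\in Z$.

Suppose that also $F=\Phi_{x'}^{-1}\circ P'$. The map $\Phi_{x'}\circ\Phi_x^{-1}$ sends $P\theta$ to $P'\theta$, so it is affine. It is the identity on $Q_0$, and hence everywhere. Thus $x=x'$, which completes the proof of Theorem 1.

## 5 Particular Systems

Theorem 2 follows by choosing suitable systems (3).

**Equations over the reals** Abrahamsen, Adamaszek and Miltzow [1, Theorem 7] prove that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$. After halving the variables, this is a system (3). Theorem 1 therefore gives $\exists\mathbb R$-hardness.

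For membership in $\exists\mathbb R$, it suffices to give a real certificate that can be checked in polynomial time on a real RAM [3, Theorem 2]. By Lemma 3, we need only look for a link that is affine on each cell. Triangulate $\mathcal A$ compatibly with the cells, and let the certificate list the images of the vertices. Then check that:

- the image triangles are nondegenerate and meet exactly as the original ones do;
- their union is convex;
- the three functions $G_y\circ\Phi^{-1}$ are concave across every interior edge.

This takes polynomially many arithmetic operations and comparisons, which proves part 1 of Theorem 2.

**Boolean formulas** Given a 3SAT instance, impose $-1\le x_j\le1$ and $-x_j^2\le-1$. For each clause, require the sum of its three literals $\pm x_j$ to be at least $-1$. If the formula is satisfiable, Theorem 1 gives a 1-exp-concave link for every allowed $\kappa$.

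Conversely, suppose that $F$ is a convex parameterization, and let $R=2^{\mathrm{poly}}$ bound $|G_y|$ on $\mathcal A$. The functions $h_y=\kappa^{-1}\ln(1+\kappa G_y\circ F)$ are concave. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, the parameterization is $\epsilon$-concave with $\epsilon=\kappa R^2$.

The bounds in Lemmas 3 and 4 do not depend on $\kappa$. We can therefore choose $\kappa=2^{-\mathrm{poly}}$ in advance so that these lemmas apply and yield a point $x$ that violates each inequality by at most $1/2$. Then $|x_j|\ge1/\sqrt2$ for all $j$. A clause falsified by the signs of $x$ would have sum at most $-3/\sqrt2<-3/2$, which is excluded. So the formula is satisfiable, and part 2 of Theorem 2 follows.

**Algebraic numbers** Let $\alpha$ be any real algebraic number. Its minimal polynomial and a rational isolating interval give a system (3) with a single solution, in which $x_1$ is $\alpha$ times a nonzero rational. The resulting loss has exactly one 1-exp-concave link, up to affine maps.

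Under this link, the image of $v_{11}$ divides the image of its frame side in a ratio that is a nonconstant fractional linear function of $x_1$ with rational coefficients. Affine maps preserve this ratio. So, although the loss is specified by rational data, the values of any 1-exp-concave link at rational points generate a field that contains $\alpha$. In particular, there are losses for which such a link exists, but none has values expressible by radicals at all rational points.

## 6 Discussion

Van Erven concluded that mixability is the more convenient of the two properties, and these losses support that view. To satisfy (1), one takes the mean and, if it falls in the dent, scales it back to the boundary. To find a parameterization in which the mean itself satisfies (1), one has to solve a system of polynomial inequalities.

It matters that a parameterization may use only the predictions we started with. If arbitrary mixtures of the vectors $e^{-\ell(\cdot,a)}$ were added as new predictions, the enlarged loss would be 1-exp-concave in the mixture weights. For the losses of Theorem 1, mixability and (2) show that the original vectors are exactly the undominated mixtures. So removing the inadmissible predictions, which is how Condition 1 is arranged, can turn an exp-concave loss into a hard instance.

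The results have limits. The losses are only piecewise smooth, and I have not proved the same statements for smooth strictly proper losses. The $\exists\mathbb R$-completeness concerns attaining the mixability constant exactly. The NP-hardness uses rational numbers with polynomially many bits, so I do not claim it in the strong sense.

### 6.1 Other Directions

In [4, Section 6.1] it is asked whether Condition 2 becomes easier to satisfy when $\mathbb 1$ may be replaced by another positive vector $\zeta$. It does, but it still misses losses that have exp-concave links.

Take $\eta=1$ and a polygonal loss. Scale $\zeta$ so that its entries sum to 3. Then $\zeta=\mathbb 1+\lambda(u)$ with $|u|\le\sqrt5$, and

$$G(a)=\lambda\big(a+\varphi(a)u\big)-\varphi(a)\zeta.$$

Up to an affine change of coordinates, projection along $\zeta$ is therefore the map $\Psi=\mathrm{id}+\varphi u$. Condition 2 for $\zeta$ implies that $\Psi(\mathcal A)$ is also the projection of the set of all mixtures, and hence is convex.

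First take $\mathcal A=[-1,1]^2$ and $\varphi(a)=(|a_1|+|a_2|)/100$. Every mixture equals $e^{-\ell(\cdot,\bar a)}$ minus a nonnegative multiple of $\mathbb 1$. So the loss is 1-mixable and satisfies Condition 2 for $\mathbb 1$. On the side with unit direction $t$, the turn of $\Psi(\mathcal A)$ at the midpoint is $\det(t,u)/50$. For $u\ne0$ this is negative on some side, so no other direction works. Now let $\zeta$ be any positive vector with entries at most 1. Replacing the loss by $\ell(y,a)-\ln\zeta_y$ multiplies coordinate $y$ of every mixture by $\zeta_y$. The new loss thus satisfies Condition 2 for the direction $\zeta$ and for no other.

Finally, take a loss from Theorem 1. If $\Psi(\mathcal A)$ were convex, Lemma 4 would give $\Psi=\Phi_x$ for some $x$. But the coefficients of the $\psi_k$ in $\Psi$ are all equal, whereas in (10) they sum to zero and are not all zero. These losses therefore violate Condition 2 in every positive direction, even though they have a 1-exp-concave link whenever $Z$ is nonempty.
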